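# The Graphon NTK in One Forward Pass: A Simple Proof via Tangent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graphon Neural Tangent Kernel (Graphon NTK) of Pham et al. describes wide networks whose connectivity is prescribed by graphons. Its derivation follows gradients backwards through the network, and so has to deal with their dependence on the forward pass. We give a proof that has no backward pass. The derivative of the output along a random Gaussian direction is conditionally Gaussian in two ways. One conditional covariance is the NTK, and the other is an ordinary forward covariance. Convergence of the NTK therefore follows from a single layer-wise law of large numbers. The proof is self-contained, covers all Lipschitz activations and all measurable graphons, allows the widths to grow at unrelated rates, and gives convergence in every $L^p$, $p<\infty$.

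## 1 Introduction

Wide neural networks are commonly studied through their neural tangent kernel (NTK), which becomes deterministic as the width grows [2]. General pruned networks fall outside this theory, because their neurons need not be exchangeable. Pham et al. [1] model each layer by a graphon that prescribes the variances of its weights. Their main result, Theorem 1 of [1], states that for a Lipschitz activation the NTK of such a network tends to an explicit deterministic kernel, the **Graphon NTK**.

The derivation in [1] has two stages. A forward induction finds the covariances of the pre-activations, and a backward induction finds the correlations of the gradients. The second stage is the difficult one, since backpropagation reuses the weights of the forward pass. In [1], the mean of the kernel is computed by treating forward and backward quantities as independent. Justifying such a step takes substantial work even for dense or randomly pruned ReLU networks [3, 4].

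We remove the second stage. Differentiate every pre-activation along a random Gaussian direction in weight space, and let each neuron carry this derivative together with its value. The result is again a feedforward network with Gaussian weights, which we call the **tangent network**. The proof rests on an exact identity:

> *At every finite width, each quadratic form of the NTK has the same law as the corresponding quadratic form of a forward covariance of the tangent network.*

The paper makes three contributions:

- We prove this identity by computing one characteristic function in two ways.
- We deduce the Graphon NTK theorem from one forward induction. No gradient independence, central limit theorem or Lindeberg condition is needed, and no result of [1] is used.
- We make precise how a finite network must follow its graphons, a point left informal in [1]. Our two conditions can be met for every choice of graphons, activation and inputs, and the formula can fail if either is dropped.

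Sections 2 and 3 cover earlier work and notation. Section 4 states the results, and Sections 5 and 6 discuss them. Appendix A contains the whole proof of the theorem. Appendix B verifies the two conditions for sampled networks and gives the counterexamples.

## 2 Related work

**Graphons and pruned networks.** Graphons arose as limits of dense graphs [6]. The network model and the limiting formula studied here are due to [1]. The follow-up [5] proves graphon convergence for a class of pruning masks and uses the kernel of [1] in generalisation bounds. Yang and Wang [4] treat randomly pruned ReLU networks. They first take sequential limits with independent backward weights, and then remove that assumption through a finite-width analysis of auxiliary networks.

**Neural tangent kernel and infinite-width limit.** Jacot et al. [2] obtain the dense NTK by induction on depth, sending the widths to infinity one at a time. Our recursion (6) is the graphon form of theirs. Simultaneous limits were obtained by Arora et al. [3] and through tensor programs [7], with rates for the latter in [8]. These works analyse the reuse of the weights in the backward pass, which does not occur in our argument.

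**Forward methods.** Differentiation along a random direction is the forward gradient of Baydin et al. [10]. The closest idea to ours is that of He et al. [9]. They use convergence of the NTK to show that such a derivative tends to a Gaussian process, and we run this implication in reverse. Littwin et al. [11] relate the first two moments of squared Jacobian norms to forward moments in ReLU networks. The induction over conditionally Gaussian layers is standard in the study of forward kernels [12, 13]. What we believe to be new is the use of Proposition 2 to make that induction prove NTK convergence.

## 3 Preliminaries

### 3.1 Neural tangent kernel

Consider a network with $L\ge1$ hidden layers of widths $n=(n_1,\dots,n_L)$, input dimension $n_0=d$, and $n_{L+1}=1$:

$$
h^{(0)}(x)=x,\qquad z^{(l)}(x)=\frac{W^{(l)}h^{(l-1)}(x)}{\sqrt{n_{l-1}}},\qquad h^{(l)}(x)=\sigma(z^{(l)}(x)),\qquad f(x)=z^{(L+1)}(x).
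$$

The activation $\sigma$ is Lipschitz and acts coordinatewise. We fix a bounded Borel function $\sigma'$ that equals the derivative of $\sigma$ wherever it exists, and compute gradients by the chain rule with this $\sigma'$. As in [1], the kernel sums over the hidden layers:

$$
\Theta_n(x,x')=\sum_{l=1}^{L}\Big\langle\frac{\partial f(x)}{\partial W^{(l)}},\frac{\partial f(x')}{\partial W^{(l)}}\Big\rangle. \tag{1}
$$

Limits are taken along any sequence of widths with $\min(n_1,\dots,n_L)\to\infty$, and all the networks are placed on one probability space.

We fix two inputs $x,x'$, which may coincide. Kernels are regarded as $2\times2$ matrices indexed by these inputs, and $z^{(l)}_i\in\mathbb R^2$ denotes the pair $(z_i^{(l)}(x),z_i^{(l)}(x'))$. We write $\odot$ for the entrywise product and $|\cdot|$ for the Euclidean or Frobenius norm.

### 3.2 Graphons and step functions

A (bipartite) graphon is a measurable function $\mathcal W:[0,1]^2\to[0,1]$. Neuron $i$ of layer $l$ occupies the cell $((i-1)/n_l,i/n_l]$. Anything indexed by neurons is identified with the corresponding step function, so an average over a layer is an integral.

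For a random function $Y$ on $[0,1]$, put

$$
\|Y\|=\mathbb E\int_0^1|Y(u)|\,du,\qquad JY=\int_0^1Y(v)\,dv .
$$

An integral operator whose kernel takes values in $[0,1]$, such as $J$, does not increase $\|\cdot\|$.

## 4 Neural tangent kernel of graphon-structured networks

### 4.1 Network structure and setup

Each layer has a variance profile $S^{(l)}\in[0,1]^{n_l\times n_{l-1}}$, which may be random. Given the profiles, the weights are independent and $W^{(l)}_{ij}\sim\mathcal N(0,S^{(l)}_{ij})$. The choice in [1] is $S^{(l)}_{ij}=\mathcal W^{(l)}(i/n_l,j/n_{l-1})$ for graphons $\mathcal W^{(1)},\dots,\mathcal W^{(L+1)}$. A binary mask is another possible profile.

The input and output layers do not grow, so we take the graphons to be constant on their cells. Thus $\mathcal W^{(1)}(u,v)=\mathcal W^{(1)}(u,j/d)$ for $v$ in the $j$-th input cell, and $\mathcal W^{(L+1)}(u,v)$ does not depend on $u$. This leaves the formula of [1] unchanged. It uses only the values $\mathcal W^{(1)}(u,j/d)$ and the average $\int\mathcal W^{(L+1)}(u,v)\,du$, which is the profile of the single output neuron.

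Define

$$
T^{(l)}g(u)=\int_0^1\mathcal W^{(l)}(u,v)g(v)\,dv,\qquad T_n^{(l)}g(u)=\int_0^1S^{(l)}(u,v)g(v)\,dv .
$$

Let $\Sigma^{(0)}$ equal $\xi_j\xi_j^\top$ on the $j$-th input cell, where $\xi_j=(x_j,x'_j)^\top$. The limiting covariances of [1] are

$$
\Lambda^{(l)}=T^{(l)}\Sigma^{(l-1)},\qquad 
\Sigma^{(l)}(u)=\mathbb E\,\sigma(Z)\sigma(Z)^\top,\qquad 
\dot\Sigma^{(l)}(u)=\mathbb E\,\sigma'(Z)\sigma'(Z)^\top, \tag{2}
$$

where $Z\sim\mathcal N(0,\Lambda^{(l)}(u))$. For the linear output layer, all entries of $\dot\Sigma^{(L+1)}$ are set to $1$. Our entry $\Sigma^{(l)}(u,x,x')$ is written $\Sigma^{(l)}(u,u,x,x')$ in [1]. Finally, let

$$
D_l(x)=\{u:\Lambda^{(l)}(u,x,x)=0\}
$$

be the set of positions that receive no signal in the limit.

We say that the networks are *structured by the graphons* if the following two conditions hold.

- **(A1) Sums become integrals.** For $1\le l\le L+1$ and every bounded measurable $g$, we have $\|T_n^{(l)}g-T^{(l)}g\|\to0$.
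- **(A2) Dead positions hold dead neurons.** If $\sigma'$ is discontinuous at $0$, then $\int_{D_l(x)}\mathbb P(z^{(l)}(u,x)\ne0)\,du\to0$ for $1\le l\le L$, and likewise for $x'$.

Condition (A2) is vacuous if $\sigma'$ is continuous at $0$, or if the limiting variances are positive almost everywhere. Section 4.3 shows that both conditions restrict only the discretisation.

### 4.2 Graphon neural tangent kernel

Let $V^{(1)},\dots,V^{(L)}$ have the shapes of the weight matrices and independent $\mathcal N(0,1)$ entries, independent of everything else. Put $V^{(L+1)}=0$. The derivative of a pre-activation in the direction $V$ is

$$
y_i^{(l)}=\sum_{m=1}^{L}\Big\langle\frac{\partial z_i^{(l)}}{\partial W^{(m)}},V^{(m)}\Big\rangle\in\mathbb R^2. \tag{3}
$$

The neurons of the tangent network are $X_i^{(l)}=(z_i^{(l)},y_i^{(l)})\in\mathbb R^4$. Set

$$
\alpha(z,y)=(\sigma(z),\ \sigma'(z)\odot y),\qquad \beta(z,y)=(0,\ \sigma(z)).
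$$

For $1\le l\le L$, the chain rule gives

$$
X_i^{(l+1)}=\frac1{\sqrt{n_l}}\sum_{j=1}^{n_l}\Big(W_{ij}^{(l+1)}\alpha(X_j^{(l)})+V_{ij}^{(l+1)}\beta(X_j^{(l)})\Big). \tag{4}
$$

For $l=0$ the same formula holds with $(\xi_j,0)$ and $(0,\xi_j)$ in place of $\alpha$ and $\beta$.

Let $\mathcal F_l$ be generated by all the profiles and by $W^{(m)},V^{(m)}$ for $m\le l$. Different neurons in (4) use different rows of $W^{(l+1)}$ and $V^{(l+1)}$. Hence, *given $\mathcal F_l$, the vectors $X_i^{(l+1)}$ are independent centred Gaussians*. Their covariances form the step function

$$
C_n^{(l+1)}=T_n^{(l+1)}\big[\alpha\alpha^\top(X^{(l)})\big]+\mathbf 1_{l<L}\,J\big[\beta\beta^\top(X^{(l)})\big]\qquad(1\le l\le L). \tag{5}
$$

In the first layer, $C_n^{(1)}=\operatorname{diag}(T_n^{(1)}\Sigma^{(0)},J\Sigma^{(0)})$, with blocks of size $2\times2$.

**Proposition 1 (Forward covariance).** *Assume (A1) and (A2), and define*

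$$
K^{(1)}=J\Sigma^{(0)},\qquad K^{(l+1)}=T^{(l+1)}\big[\dot\Sigma^{(l)}\odot K^{(l)}\big]+\mathbf 1_{l<L}\,J\Sigma^{(l)}. \tag{6}
$$

*For $1\le l\le L+1$, we have $\|C_n^{(l)}-C^{(l)}\|\to0$, where $C^{(l)}=\operatorname{diag}(\Lambda^{(l)},K^{(l)})$. Moreover, every moment of $|C_n^{(l)}(u)|$ is bounded uniformly in $n$ and $u$.*

**Remark 1.** The upper block is the forward covariance of Proposition 1 in [1]. The lower block is obtained by the same argument. The next statement shows that it determines the limit of the NTK.

**Proposition 2 (Identity in law).** *Let $K_n$ be the lower right $2\times2$ block of $C_n^{(L+1)}$. For all widths, all profiles and each $a\in\mathbb R^2$, the random variables $a^\top\Theta_na$ and $a^\top K_na$ have the same law.*

**Theorem 1 (Graphon NTK).** *Let $\sigma$ be Lipschitz, and let the networks be structured by graphons $\mathcal W^{(l)}:[0,1]^2\to[0,1]$. As $n_1,\dots,n_L\to\infty$, the kernel $\Theta_n(x,x')$ converges in $L^p$ for every $1\le p<\infty$, and hence in probability, to*

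$$
\begin{aligned}
\Theta(x,x')=\sum_{l=1}^L\int_0^1&\Big(\dot\Sigma^{(l)}(u_l,x,x')\int_{[0,1]^{L-l+1}}\prod_{m=l+1}^{L+1}\mathcal W^{(m)}(u_m,u_{m-1})\,\dot\Sigma^{(m)}(u_m,x,x')\,d\mathbf u_{l+1}\Big)\\
&\cdot\Big(\int_0^1\Sigma^{(l-1)}(u_{l-1},x,x')\,du_{l-1}\Big)\,du_l,
\end{aligned}\tag{7}
$$

*where $d\mathbf u_{l+1}=du_{l+1}\cdots du_{L+1}$.*

**Remark 2.** Formula (7) is the formula of [1]. The convergence holds for the random kernel itself, as well as for its mean. The covariances may be singular, and the graphons may vanish on sets of positive measure.

The three statements are proved in Appendix A.

### 4.3 Networks sampled from graphons

**Proposition 3.** *Let $S_{ij}^{(l)}=\mathcal W^{(l)}(p_i^{(l)},p_j^{(l-1)})$, where each point $p_i^{(l)}$ lies in the cell of its neuron.*

1. *If the points are independent and uniform in their cells, then (A1) and (A2) hold for all graphons, all Lipschitz $\sigma$ and all inputs.*
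2. *If $p_i^{(l)}=i/n_l$ and the graphons are Riemann integrable, then (A1) holds. Besides the cases where it is vacuous, (A2) holds whenever the graphons are left-continuous in each variable and the sets $D_l(x),D_l(x')$ have boundaries of measure zero. This includes block graphons on intervals $(a,b]$, with any pattern of zero blocks.*

**Remark 3.** On the grid $i/n_l$, some regularity is unavoidable. The statement in [1] asks only that the average connectivity be "well-behaved". Read as a claim about all graphons on the grid, it is false, even for continuous graphons with ReLU. Appendix B gives one counterexample for each of (A1) and (A2).

### 4.4 Graphon neural tangent kernel of Random Pruning

Take ReLU, nonzero inputs and $S^{(l)}\equiv\mathcal W^{(l)}\equiv c\in(0,1]$. Then (A1) and (A2) hold trivially. By homogeneity, $\Sigma^{(l)}$ is $c^l$ times its dense value and $\dot\Sigma^{(l)}$ is unchanged. The $l$-th term of (7) therefore gains the factor $c^{L+1-l}c^{l-1}$. This recovers the scaling $\Theta=c^L\Theta_{\rm std}$ of [1], found earlier for random masks in [4].

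## 5 Conclusion

The Graphon NTK theorem is a forward covariance limit for a network with four coordinates per neuron. Its proof needs only the variance of a sum of independent variables, basic convergence theorems of integration, and uniqueness of Laplace transforms.

## 6 Limitations and future research directions

**Training and rates.** Like Theorem 1 of [1], our result concerns the kernel at initialisation and gives no rate. Since Proposition 2 is exact, any tail bound for $a^\top K_na$ would transfer to the NTK without loss.

**Masks that depend on the weights.** As in the model of [1], the weights are independent Gaussians given their variances. This excludes masks computed from the very weights they prune, unless those weights are then redrawn.

## References

[1] H. Pham, T.-A. Ta, T. Jacobs, R. Burkholz, L. Tran-Thanh. The Graphon Limit Hypothesis: Understanding neural network pruning via infinite width analysis. NeurIPS, 2025. arXiv:2510.17515.

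[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[3] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[4] H. Yang, Z. Wang. On the neural tangent kernel analysis of randomly pruned neural networks. AISTATS, 2023.

[5] H. Pham, T.-A. Ta, L. Tran-Thanh. Pruning at initialisation through the lens of graphon limit: Convergence, expressivity, and generalisation. arXiv:2602.06675, 2026.

[6] L. Lovász, B. Szegedy. Limits of dense graph sequences. J. Combin. Theory Ser. B 96, 2006.

[7] G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

[8] Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

[9] B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.

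[10] A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood, P. Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.

[11] E. Littwin, T. Galanti, L. Wolf. On random kernels of residual architectures. arXiv:2001.10460, 2020.

[12] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS, 2016.

[13] B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. Ann. Appl. Probab. 33, 2023.

## Appendix A. Details on the Graphon NTK

### A.1 Forward propagation in the tangent network (proof of Proposition 1)

Let $\Psi$ denote either $\alpha\alpha^\top$ or $\beta\beta^\top$. For a $4\times4$ covariance matrix $C$, put

$$
\bar\Psi(C)=\mathbb E\,\Psi(C^{1/2}G),\qquad G\sim\mathcal N(0,I_4).
$$

Since $\sigma$ is Lipschitz and $\sigma'$ is bounded, there is a constant $b$ with

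$$
|\Psi(X)|\le b\,(1+|X|^2). \tag{8}
$$

If $\sigma'$ is continuous, then so is $\bar\Psi$, by dominated convergence. The following lemma covers general Lipschitz activations.

**Lemma 1.** *Let $C_k\to C$ be covariance matrices. If $\sigma'$ is discontinuous at $0$, suppose also that, for $r=1,2$, $C_{rr}=0$ implies $(C_k)_{rr}=0$ for all large $k$. Then $\bar\Psi(C_k)\to\bar\Psi(C)$.*

*Proof.* We have $C_k^{1/2}G\to C^{1/2}G$. Let $\zeta_k$ and $\zeta$ be the $r$-th coordinates of these vectors, for $r\in\{1,2\}$. By (8) and dominated convergence, it suffices to show that $\sigma'(\zeta_k)\to\sigma'(\zeta)$ in probability.

If $C_{rr}=0$, this follows from the hypothesis. Otherwise, the densities of $\zeta$ and of $\zeta_k$ for large $k$ lie below one integrable function $\rho$. Given $\varepsilon>0$, choose a bounded continuous $\phi$ with $\int|\sigma'-\phi|\rho\le\varepsilon$. Then

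$$
\mathbb E|\sigma'(\zeta_k)-\sigma'(\zeta)|\le2\varepsilon+\mathbb E|\phi(\zeta_k)-\phi(\zeta)|=2\varepsilon+o(1).\qquad\square
$$

**Moments.** Use (5), (8) and Minkowski's inequality, followed by conditional Gaussianity and $|C^{1/2}G|^2\le|C|\,|G|^2$. For $p\ge1$ this gives

$$
\sup_u\|C_n^{(l+1)}(u)\|_{L^p}\le2b\Big(1+\max_j\big\||X_j^{(l)}|^2\big\|_{L^p}\Big)\le b_p\Big(1+\sup_u\|C_n^{(l)}(u)\|_{L^p}\Big),
$$

with $b_p$ independent of $n$. Since $C_n^{(1)}$ is bounded, all moments of $C_n^{(l)}$, $X^{(l)}$, $\Psi(X^{(l)})$ and $\bar\Psi(C_n^{(l)})$ are bounded uniformly in the widths and the position. The deterministic functions $C^{(l)}$ are bounded by (2) and (6).

**Base case.** For $l=1$, the convergence is (A1) with $g=\Sigma^{(0)}$.

**Inductive step.** Assume the convergence for some $l\le L$, and drop the superscript $(l)$ from $X$, $C_n$ and $C$. Let $(R_n,R)$ be either $(T_n^{(l+1)},T^{(l+1)})$ or $(J,J)$. Then

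$$
R_n\Psi(X)-R\bar\Psi(C)=R_n\big[\Psi(X)-\bar\Psi(C_n)\big]+R_n\big[\bar\Psi(C_n)-\bar\Psi(C)\big]+(R_n-R)\bar\Psi(C).
$$

Each term on the right tends to $0$ in $\|\cdot\|$.

1. At each position, the first term is an average of $n_l$ matrices with bounded second moments. Given $\mathcal F_{l-1}$, they are independent and centred. Its norm is therefore $O(n_l^{-1/2})$.

2. The second term has norm at most $\|\bar\Psi(C_n)-\bar\Psi(C)\|$. A centred Gaussian is almost surely nonzero if its variance is positive. So when $\sigma'$ is discontinuous at $0$, (A2) says that $\|\mathbf 1\{C_{rr}=0<(C_n)_{rr}\}\|\to0$ for $r=1,2$. Also $\|C_n-C\|\to0$. Every subsequence thus has a further subsequence along which Lemma 1 applies at almost every $(u,\omega)$. Hence $\bar\Psi(C_n)\to\bar\Psi(C)$ in measure. The bounded second moments turn this into convergence in $\|\cdot\|$.

3. The third term is zero or tends to $0$ by (A1), since $\bar\Psi(C)$ is bounded and deterministic.

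It remains to evaluate $\bar\Psi(C)$. Since $C=\operatorname{diag}(\Lambda^{(l)},K^{(l)})$, the two halves of $(z,y)\sim\mathcal N(0,C)$ are independent, and $y$ is centred. Therefore

$$
\mathbb E\,\alpha\alpha^\top=\operatorname{diag}\big(\Sigma^{(l)},\ \dot\Sigma^{(l)}\odot K^{(l)}\big),\qquad \mathbb E\,\beta\beta^\top=\operatorname{diag}\big(0,\ \Sigma^{(l)}\big).
$$

By (2) and (6), the limit of (5) is $\operatorname{diag}(\Lambda^{(l+1)},K^{(l+1)})$. $\square$

### A.2 Conditioning in two ways (proof of Proposition 2)

Let $y=y^{(L+1)}\in\mathbb R^2$. Given all the weights $W$, it has law $\mathcal N(0,\Theta_n)$, by (1) and (3). Given $\mathcal F_L$, it has law $\mathcal N(0,K_n)$, by (4) and (5). Hence, for every real $t$,

$$
\mathbb E\,e^{-t^2a^\top\Theta_na/2}=\mathbb E\,e^{\mathrm i\,t\,a^\top y}=\mathbb E\,e^{-t^2a^\top K_na/2}.
$$

Nonnegative random variables with the same Laplace transform have the same law. $\square$

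### A.3 Convergence of the kernel (proof of Theorem 1)

Unroll the linear recursion (6). For each $l=1,\dots,L$, the constant $J\Sigma^{(l-1)}$ enters at layer $l$. For $m=l,\dots,L$ in turn, it is multiplied entrywise by $\dot\Sigma^{(m)}(u_m)$ and integrated against $\mathcal W^{(m+1)}(u_{m+1},u_m)\,du_m$. The result does not depend on $u_{L+1}$, so it equals the $l$-th term of (7). Thus $K^{(L+1)}=\Theta$.

By Proposition 1, $K_n\to\Theta$ in $L^1$ with all moments bounded, and hence in every $L^p$. Since $\Theta$ is deterministic, Proposition 2 gives

$$
\mathbb E\big|a^\top(\Theta_n-\Theta)a\big|^p=\mathbb E\big|a^\top(K_n-\Theta)a\big|^p\to0 .
$$

The quadratic forms $a^\top(\Theta_n-\Theta)a$ for $a=(1,1)$ and $a=(1,-1)$ differ by $4(\Theta_n(x,x')-\Theta(x,x'))$. This proves the theorem. $\square$

## Appendix B. Details on networks sampled from graphons

### B.1 Verification of the two conditions (proof of Proposition 3)

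For a hidden layer, let $\pi_l(u)$ be the sample point in the cell containing $u$, so that $|\pi_l(u)-u|\le1/n_l$. Let $\pi_0$ and $\pi_{L+1}$ be the identity. By the convention of Section 4.1,

$$
S^{(l)}(u,v)=\mathcal W^{(l)}(\pi_l(u),\pi_{l-1}(v)).
$$

For a bounded function $F$ of one or two position variables, consider the property

$$
\mathbb E\int|F\circ\pi-F|\to0. \tag{9}
$$

It holds by dominated convergence when $F$ is continuous almost everywhere. In case 1 it holds for every bounded measurable $F$. Indeed, $\pi$ then maps a uniform point to a uniform point, so replacing $F$ by a continuous function within $\varepsilon$ in $L^1$ changes the left side by at most $2\varepsilon$.

**Condition (A1).** Apply (9) with $F=\mathcal W^{(l)}$ and use

$$
\|T_n^{(l)}g-T^{(l)}g\|\le\sup|g|\cdot\mathbb E\iint|S^{(l)}-\mathcal W^{(l)}|.
$$

**Condition (A2).** By (9) with $F=\mathbf 1_{D_l(x)}$, it suffices to show that, almost surely, $p_i^{(l)}\in D_l(x)$ implies $z_i^{(l)}(x)=0$. We use induction on $l$. For $l=1$, the conditional variance of $z_i^{(1)}(x)$ is exactly $\Lambda^{(1)}(p_i^{(1)},x,x)$.

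For $l>1$, if $p_i^{(l)}\in D_l(x)$, then the nonnegative function

$$
v\mapsto\mathcal W^{(l)}(p_i^{(l)},v)\,\Sigma^{(l-1)}(v,x,x)
$$

vanishes almost everywhere. It therefore vanishes at every $p_j^{(l-1)}$. In case 1 this holds almost surely, because these points have densities and are independent of $p_i^{(l)}$. In case 2 it holds because the function is left-continuous, by (2) and dominated convergence.

So for each $j$, either $W_{ij}^{(l)}=0$ or $\Sigma^{(l-1)}(p_j^{(l-1)},x,x)=0$. In the latter case, either $\sigma\equiv0$, or $p_j^{(l-1)}\in D_{l-1}(x)$ and $\sigma(0)=0$. With the induction hypothesis, both alternatives give $h_j^{(l-1)}(x)=0$. Every term of $z_i^{(l)}(x)$ thus vanishes. The same argument applies to $x'$. $\square$

### B.2 Neither condition can be dropped

Both examples use the grid $i/n_l$ and $L=d=1$, so that

$$
\Theta_n(x,x')=\frac{xx'}{n_1}\sum_{j=1}^{n_1}\big(W_{1j}^{(2)}\big)^2\,\sigma'\big(W_{j1}^{(1)}x\big)\,\sigma'\big(W_{j1}^{(1)}x'\big).
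$$

**Without (A1).** Take $\sigma(t)=t$, $\mathcal W^{(1)}\equiv1$ and $\mathcal W^{(2)}(u,v)=\mathbf 1\{v\notin\mathbb Q\}$. Condition (A2) is vacuous. All output weights vanish, so $\Theta_n(1,1)=0$, whereas (7) gives $1$.

**Without (A2).** Let $E\subset[0,1]$ be a closed set of measure $1/2$ that contains no rational number. Take ReLU, $\mathcal W^{(1)}(u,v)=\operatorname{dist}(u,E)$ and $\mathcal W^{(2)}\equiv1$. The graphons are continuous, so (A1) holds. Every sampled variance is positive, which gives

$$
\Theta_n(1,1)\to\tfrac12,\qquad\Theta_n(1,-1)=0 .
$$

Formula (7) gives instead

$$
\Theta(1,1)=\tfrac14+\tfrac12\sigma'(0)^2,\qquad\Theta(1,-1)=-\tfrac12\sigma'(0)^2 .
$$

No choice of $\sigma'(0)$ makes both values correct.
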